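# Kant-Poll: Optimal Use of the Match Bit for Learning Kantian Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Kant-Q learns the simple Kantian equilibrium of a symmetric game from private rewards and a match bit, which reports whether all $N$ agents played the same action. It discards every mismatched step. We ask how fast agents can learn if they mismatch on purpose. For a fixed number of actions, and reward noise that is independent across agents, we show that agreeing on an $\eta$-optimal common action takes

$$\Theta\Big(\frac1{N\eta^2}+\frac1{\eta\sqrt{\ln(2+N\eta)}}+\eta^{-2/3}\Big)$$

steps, uniformly in $N$ and $\eta$. Agents that never mismatch need $\Omega(\eta^{-2}\ln N)$ steps. The minimax regret per agent over $T$ steps has order $\sqrt{T/N}+(T/\ln(2+N^3/T))^{1/3}$, up to an additive $O(\ln^2T)$. Anonymous agents without a shared seed attain both rates. The lower bounds follow from an inequality that limits the Fisher information carried by mismatches. The speedup extends to symmetric Markov games with deterministic transitions.

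## 1 Introduction

A simple Kantian equilibrium (SKE) of a symmetric game is an action that is best when everyone takes it (Roemer 2019). Bharadwaj, Gujar, and Narahari (2026) show that it can be learned with very little feedback. Their algorithm, Kant-Q, gives each agent its own reward and a match bit, and uses the bit to decide which samples to keep. Matches are rare under independent exploration, so they scale the algorithm with a shared seed that makes every step match. Their bound for accuracy $\eta$ grows faster than $\eta^{-2}$ and polylogarithmically in $N$.

Once every step matches, however, the bit carries no information. The population collects $N$ rewards per step, and each agent uses one of them. An agent could tell the others something by breaking the match, but that step yields no sample of a common action, and the bit reveals neither who deviated nor how many did.

We determine how much the bit is worth. Define

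$$\tau(N,\eta):=\frac1{N\eta^2}+\frac1{\eta\sqrt{\ln(2+N\eta)}}+\eta^{-2/3},\qquad \rho(N,T):=\sqrt{\frac TN}+\Big(\frac{T}{\ln(2+N^3/T)}\Big)^{1/3}.$$

The first rate has three regimes.

| Number of agents | Order of $\tau(N,\eta)$ |
|---|---|
| $N\le 1/\eta$ | $1/(N\eta^2)$, as if all rewards were pooled |
| $1/\eta\le N\le \exp(\eta^{-2/3})$ | $1/(\eta\sqrt{\ln(2+N\eta)})$ |
| $N\ge\exp(\eta^{-2/3})$ | $\eta^{-2/3}$ |

Our contributions are the following.

- **Optimal sample complexity.** With $m$ actions, our algorithm Kant-Poll needs $O(m\tau)$ steps, and every algorithm needs $\Omega(\tau)$ (Theorems 1 and 3). The factor $m$ is also necessary when $N\le1/\eta$ or $\eta^{-1.1}\le N\le\exp(\eta^{-2/3})$ (Proposition 2).
- **Optimal regret.** For fixed $m$, the minimax regret is $\Theta(\rho)$ up to an additive $O(\ln^2T)$ (Theorems 2 and 3).
- **Necessity of mismatches.** Any algorithm that always matches, such as Kant-Q with shared exploration, needs $\Omega(\eta^{-2}\ln N)$ steps (Proposition 1).
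- **Markov games.** With deterministic transitions, the speedup applies to learning the whole Q-table. All agents obtain exactly the same table, so ties cannot cause miscoordination (Corollary 1).

## 2 Related Work

**Cooperative bandits.** Pooling samples through explicit messages is studied by Hillel et al. (2013), Tao, Zhang, and Zhou (2019), and Wang et al. (2020). Signalling through deliberate collisions is the idea behind the algorithm of Boursier and Perchet (2019). Chang and Lu (2023) consider a team with private noisy rewards and observed actions, and obtain $\tilde O(\sqrt T)$ regret. Kiremitci, Donmez, and Sayin (2026) select equilibria using the conjunction of one broadcast bit per agent. To our knowledge, the minimax rates for match-bit feedback have not been determined.

**Distributed estimation.** The closest lower bounds concern a blackboard, on which each bit has a single writer. Braverman et al. (2016) show that machines with $n$ samples each must write $\Omega(1/(n\eta^2))$ bits to detect a Gaussian shift of size $\eta$. Kazemi and Jog (2026) give tight information bounds for the coin problem in this model. At one sample and one bit per step, the blackboard rate is $1/(N\eta^2)+1/\eta$, which agents with identities can reach by taking turns. The match bit depends on all agents at once, so these lower bounds do not apply to it. Theorem 1 beats that rate by an unbounded factor as $N\eta\to\infty$ and $\eta\to0$.

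**Techniques.** Our test is an OR of ANDs of majorities. It adapts the tribes function (Ben-Or and Linial 1985) and the bias amplification used for the coin problem (O'Donnell and Wimmer 2007; Brody and Verbin 2010). The outer loops are standard knockout and elimination schemes (Falahatgar et al. 2017; Even-Dar, Mannor, and Mansour 2006). Lemma 3 is an analogue of the decision-tree inequality of O'Donnell and Servedio (2007), and it treats Fisher information through conditional scores, as do Barnes, Han, and Özgür (2020). Proposition 2 uses the hide-and-seek instances of Shamir (2014).

## 3 Setting and Algorithm

### 3.1 Symmetric games with a match bit

There are $N\ge2$ agents with a common action set $A=\{a_1,\dots,a_m\}$, $m\ge2$. They repeatedly play an unknown symmetric game with rewards in $[0,1]$. At the diagonal profile $\bar a=(a,\dots,a)$, every agent has the same mean reward $r(\bar a)$. Let $r^*:=\max_a r(\bar a)$.

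After step $t$, agent $i$ sees its reward $r^i_t$ and the match bit $\mu_t$, which is $1$ exactly when the profile was diagonal. We add one assumption to the model of Kant-Q: **given the joint action, rewards are independent across agents and independent of the past.**

An algorithm may depend on $N$, $m$ and the target accuracy or horizon. Our lower bounds allow identities, private randomness and a shared seed. Our single-state algorithms use only private randomness.

**Definition 1 (Sample complexity).** An action $a$ is an *$\eta$-SKE* if $r(\bar a)\ge r^*-\eta$. An algorithm is *$\eta$-correct* if, in every game, all agents output the same $\eta$-SKE with probability at least $0.9$. Let $T^*(N,m,\eta)$ be the least $T$ for which a $T$-step $\eta$-correct algorithm exists.

**Definition 2 (Regret).** The regret of an algorithm is the supremum, over games and agents $i$, of $Tr^*-\mathbb E\sum_{t\le T}r^i_t$. Let $R^*(N,m,T)$ be its infimum over algorithms.

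The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants unless stated otherwise.

### 3.2 Kant-Poll algorithm

A *coin of bias $x$* equals $1$ with probability $(1+x)/2$. To compare two actions, the agents play $\bar a$ and then $\bar a'$. An agent that received $u$ and $u'$ draws a bit with mean $(1+u-u')/2$. This gives every agent an independent coin of bias $x=r(\bar a)-r(\bar a')$.

A triple of positive integers $(h,\ell,k)$ is *admissible for $\eta$* if

$$h\text{ is odd},\qquad k2^\ell\le N,\qquad kh\ell^2\eta^2\ge1 .$$

> **Algorithm 1: One poll, for agent $i$**
>
> **Input:** an admissible triple $(h,\ell,k)$ and $h\ell$ fresh coins.
>
> 1. Split the coins into $\ell$ blocks of size $h$.
> 2. If every block has a majority of ones, then with probability $k2^\ell/N$ claim a uniformly random slot in $\{1,\dots,k\}$. Otherwise claim no slot.
> 3. For $j=1,\dots,k$, play $a_2$ if slot $j$ is the one claimed, and $a_1$ otherwise. Record $Y_j=0$ if the action played was $a_1$ and the match bit is $1$. Otherwise record $Y_j=1$.

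We call the steps in line 3 *signalling steps*. Every agent records $Y_j=1$ exactly when somebody claimed slot $j$, so all records agree.

The *Kant-Poll test* runs $3000$ polls and votes "high" if the average of all recorded bits exceeds

$$1-(1-1/N)^N+\frac1{54\sqrt k},$$

and "low" otherwise. It repeats this $O(\ln(2/\delta))$ times and returns the majority vote.

## 4 Convergence Rates of Kant-Poll

A large population can afford to let only agents with unusually favourable samples speak. Requiring $\ell$ favourable blocks multiplies the signal by $\ell$ and reduces the number of eligible agents by a factor of $2^\ell$.

Call a verdict *wrong* if it is "high" while $x\le0$, or "low" while $x\ge\eta$.

**Lemma 1 (The test).** With a triple admissible for $\eta$, the test uses $O(h\ell\ln(2/\delta))$ coins per agent and $O(k\ln(2/\delta))$ signalling steps. All agents reach the same verdict, and it is wrong with probability at most $\delta$.

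*Proof.* Write $h=2q+1$, and let $(1+g(x))/2$ be the probability that a block has a majority of ones. Then $g(0)=0$ and

$$g'(x)=h\binom{2q}{q}4^{-q}(1-x^2)^q\ge\sqrt{h/2}\,(1-x^2)^q .$$

The last factor is at least $1/2$ for $|x|\le h^{-1/2}$. Thus $g$ is increasing and $g(\eta)\ge\frac13\min\{1,\eta\sqrt h\}$. Admissibility gives $\ell g(\eta)\ge1/(3\sqrt k)$.

An agent claims a given slot with probability $\lambda/N$, where $\lambda:=(1+g(x))^\ell$. Hence $\mathbb EY_j=F(\lambda):=1-(1-\lambda/N)^N$. If $x\le0$ then $\lambda\le1$, and if $x\ge\eta$ then $\lambda\ge1+1/(3\sqrt k)$. On $[1,4/3]$ we have $F'\ge(1-\frac4{3N})^N\ge\frac19$. In both cases, therefore, $\mathbb EY_j$ lies on the correct side of the threshold by at least $1/(54\sqrt k)$.

Two slots of one poll are both unclaimed with probability $(1-2\lambda/N)^N\le(1-\lambda/N)^{2N}$, so their bits have nonpositive covariance. Different polls are independent. The average thus has variance at most $1/(12000k)$. By Chebyshev's inequality, a vote is wrong with probability at most $54^2/12000<1/4$. Hoeffding's inequality applied to the votes completes the proof. ∎

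**Lemma 2 (Parameters).** For each $\eta\in(0,1]$, some admissible triple has $h\ell+k\lesssim\tau(N,\eta)$. Moreover, for $y\ge1$,

$$y^{2/3}\,\tau(N,\eta)\le\tau(N,\eta/y)\le y^2\,\tau(N,\eta).\tag{1}$$

The proof is in Appendix A.1.

**Theorem 1 (Sample complexity of Kant-Poll).** For $\eta,\delta\in(0,1)$, the agents can output a common action after $O(m\,\tau(N,\eta)\ln(2/\delta))$ steps that is an $\eta$-SKE with probability at least $1-\delta$.

*Proof.* Run a knockout tournament. In round $j$, pair the remaining actions by index, with a bye if needed. Test each pair $(a,a')$ with accuracy $\eta_j=\eta/(2j^2)$ and error probability $\delta2^{-j}$. Advance $a$ on "high" and $a'$ on "low".

Unless the verdict involving a fixed best remaining action is wrong, the best remaining mean falls by at most $\eta_j$ in round $j$. Since $\sum_j\eta_j<\eta$, the winner is an $\eta$-SKE with probability at least $1-\delta$. Round $j$ has at most $m2^{1-j}$ tests, so by Lemmas 1 and 2 the number of steps is

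$$\lesssim\sum_{j\ge1}m2^{-j}j^4\,\tau(N,\eta)\,\big(j+\ln(2/\delta)\big)\lesssim m\,\tau(N,\eta)\ln(2/\delta).\qquad∎$$

The balance changes for regret. Sampling a nearly optimal action is cheap, whereas a signalling step may forfeit the whole reward.

**Theorem 2 (Regret of Kant-Poll).** For $T\ge2$, we have $R^*(N,m,T)\le C_m(\rho(N,T)+\ln^2T)$, where $C_m$ depends only on $m$.

*Proof.* Constants in this proof may depend on $m$. Put

$$\ell_0:=\max\{1,\lfloor\log_2(NT^{-1/3})\rfloor\},\qquad K:=\lfloor N2^{-\ell_0}\rfloor\ge1 .$$

Then $\ell_0\gtrsim\ln(2+N^3/T)$ and $K\gtrsim\min\{N,T^{1/3}\}$, so

$$T/\ell_0\lesssim\rho^3,\qquad T/(K\ell_0)\lesssim\rho^2.\tag{2}$$

Let $J$ be the least positive integer with $2^J\ge T/(\rho+1)$. Then $J\lesssim\ln T$ and $2^J\lesssim T/\rho$.

**Step 1. The algorithm.** Initially all actions are active. In phase $j=1,\dots,J$, go through the ordered pairs $(a,a')$ of distinct actions. If both are still active, test them with accuracy $\eta=2^{-j}$ and error probability $\delta_j=4^{j-J-1}$, and deactivate $a'$ on "high". Use

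$$\ell=\min\{\ell_0,2^j\},\qquad k=\min\{K,\lceil(\eta\ell)^{-1/2}\rceil\},$$

and the least odd $h\ge1/(k\ell^2\eta^2)$. This triple is admissible. After phase $J$, play the first active action. Stop whenever step $T$ is reached.

**Step 2. Regret before a wrong verdict.** While no verdict is wrong, the optimal actions stay active, and every action active in phase $j$ has mean within $2^{1-j}$ of $r^*$. Phase $j$ then costs $O(J-j+1)$ times

$$h\ell\eta+k\le2+\frac1{k\ell\eta}+k\lesssim1+\sqrt{\frac{2^j}{\ell_0}}+\frac{2^j}{K\ell_0}.$$

Play after phase $J$ costs at most $T2^{-J}$. By (2), the total is

$$\lesssim J^2+\sqrt{2^J/\ell_0}+2^J/(K\ell_0)+T2^{-J}\lesssim\ln^2T+\rho .$$

This total covers all signalling steps, whether or not a verdict is wrong.

**Step 3. Wrong verdicts.** If the first wrong verdict occurs in phase $j$, each later step that is not a signalling step costs at most $2^{1-j}$. The expected extra regret is at most $\sum_jm^2\delta_jT2^{1-j}\le m^2T2^{-J}\lesssim\rho+1$. ∎

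### 4.1 Symmetric Markov games

Now let the game have a finite, commonly observed state set $S$ and discount factor $\gamma$. Given the state and joint action, we assume that rewards are independent of each other, of the next state and of the past.

Let $Q^*$ be the optimal Q-function of the MDP in which only diagonal profiles are played. Its greedy policies are the pure SKEs (Bharadwaj, Gujar, and Narahari 2026, Theorem 2). As in that paper, let $L$ be a covering time for shared exploration: from any state, all pairs $(s,\bar a)$ are played within $L$ steps with probability at least $1/2$.

**Corollary 1 (Markov games).** Suppose the diagonal transitions are unknown but deterministic, and let $\eta,\delta\in(0,1)$. After

$$O\big(L\,\tau(N,(1-\gamma)\eta)\,\ln(2|S|m/\delta)\big)$$

steps, all agents can hold one and the same table $\hat Q$, with $\|\hat Q-Q^*\|_\infty\le\eta$ with probability at least $1-\delta$.

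The proof is in Appendix A.2. The tables are identical, so greedy play with ties broken by index stays on the diagonal even when the optimal action is not unique.

## 5 Optimality of Kant-Poll

For $\theta\in[1/4,3/4]$, define the game $G_\theta$ as follows. Rewards at $\bar a_1$ are Bernoulli with mean $\theta$, rewards at $\bar a_2$ equal $1/2$, and all other rewards are $0$. Let $M$ be the number of mismatches in $T$ steps.

After a mismatch, the agents' samples are no longer conditionally independent. We restore independence by revealing one deviator, and then charge all information to the agents revealed. This accounts for the information in matched steps and in the timing of mismatches as well.

**Lemma 3 (Information in mismatches).** Fix a $T$-step algorithm, and let $f\in[0,1]$ be a function of agent 1's observations and the algorithm's randomness. If $\min\{N,1+\mathbb E_\theta M\}\le d\le N$, then

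$$\Big|\frac{\partial}{\partial\theta}\mathbb E_\theta f\Big|\le3\sqrt{Td\,\min\{T,\ \ln(eN/d)\}} .$$

*Proof.* Draw in advance independent tapes $X_i\in\{0,1\}^T$, where $X_{i,t}$ is agent $i$'s reward if $\bar a_1$ is played at step $t$. Let $\xi$ collect all shared and private randomness. Each agent's action is a function of $\xi$, its own tape and the earlier match bits.

Let the *witness* $W_t$ be the least $i$ whose action at step $t$ differs from agent 1's, with $W_t=0$ on a match. Let $D$ consist of agent 1 and all witnesses, so that $\mathbb E|D|\le d$. Define

$$\Pi:=\big(\xi,\ (W_t)_{t\le T},\ (X_i)_{i\in D}\big).$$

Then $f$ is a function of $\Pi$.

**Step 1. The tapes are independent given $\Pi$.** Fix a value of $\Pi$. It specifies the match bits and agent 1's actions. Feed these match bits to each agent separately. By induction on $t$, this value occurs exactly when $\xi$ and the revealed tapes are as specified and, for every $t$:

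- if $W_t=0$, every agent plays agent 1's action;
- if $W_t\neq0$, every agent $i<W_t$ plays agent 1's action and agent $W_t$ does not.

Given $\xi$, this is a conjunction of conditions on single tapes. Conditioning on it preserves independence.

Define the scores $Z_i:=\sum_t(X_{i,t}-\theta)/(\theta(1-\theta))$, and put $\hat Z_i:=\mathbb E[Z_i\mid\Pi]$. Each $Z_i$ has mean zero and variance $\sigma^2\le6T$. For $i\ne j$, conditional independence gives $\mathbb E\hat Z_i\hat Z_j=\mathbb EZ_iZ_j=0$. By Cauchy–Schwarz,

$$\Big|\frac{\partial}{\partial\theta}\mathbb E_\theta f\Big|=\Big|\mathbb E\Big[(f-\tfrac12)\sum_i\hat Z_i\Big]\Big|\le\frac12\Big(\sum_i\mathbb E\hat Z_i^2\Big)^{1/2}.\tag{3}$$

**Step 2. Charging information to $D$.** We claim that

$$\mathbb E\hat Z_i^2\le\mathbb E\big[(Z_i^2+\sigma^2)\mathbf 1_{i\in D}\big].\tag{4}$$

This is immediate for $i=1$. For $i\ne1$, fix $\xi$ and the other tapes $X_{-i}$. Let $B$ be the set of values of $X_i$ for which $i\in D$, and let $u$ be its probability.

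All values outside $B$ give the same $\Pi$. Indeed, suppose two such runs have the same witnesses before step $t$. Then the agents other than $i$ act identically at step $t$. Agent $i$ is not the witness in either run, so in both runs $W_t$ is the least deviator other than $i$, or $0$ if there is none.

Thus $\Pi$ is a function of $\xi$, $X_{-i}$ and a censored tape, which shows $X_i$ if $X_i\in B$ and a blank otherwise. By Jensen's inequality, conditioning $Z_i$ on these three instead of on $\Pi$ can only increase the second moment. For fixed $\xi$ and $X_{-i}$, that second moment is

$$\mathbb E[Z_i^2\mathbf 1_B]+\frac{\operatorname{Cov}(Z_i,\mathbf 1_B)^2}{1-u}\le\mathbb E[Z_i^2\mathbf 1_B]+\sigma^2u,$$

where the fraction is absent if $u=1$. Averaging proves (4).

**Step 3. Summing over agents.** For every $z\ge0$, (4) gives

$$\sum_i\mathbb E\hat Z_i^2\le(z+6T)d+N\,\mathbb E(Z_1^2-z)_+ .$$

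Hoeffding's inequality gives $\Pr(Z_1^2>y)\le2e^{-y/(15T)}$, so $\mathbb E(Z_1^2-z)_+\le30Te^{-z/(15T)}$. With $z=15T\ln(N/d)$, the sum is at most $36Td\ln(eN/d)$. Since $|Z_1|\le4T$, taking $z=16T^2$ bounds it by $22T^2d$. Substitute both bounds in (3). ∎

**Theorem 3 (Kant-Poll is optimal).** There is an absolute constant $c>0$ such that, for all $N,m,T\ge2$ and $\eta\in(0,1/8]$,

$$T^*(N,m,\eta)\ge c\,\tau(N,\eta),\qquad R^*(N,m,T)\ge c\,\rho(N,T)-1 .$$

*Proof.* We use two elementary facts. First, $d\ln(eN/d)\le N$. Second, for $p\in\{2,3\}$ and $y,z>0$,

$$y^p\ln(ez/y)\gtrsim1\quad\Longrightarrow\quad y\gtrsim(\ln(2+z))^{-1/p},\tag{5}$$

because $\ln(ez/y)\le\ln(2+z)+1/y$.

**Sample complexity.** Take a $T$-step $\eta$-correct algorithm, and let $f$ indicate that agent 1 outputs $a_1$. Then $\mathbb E_\theta f$ rises by at least $0.8$ between $\theta=\frac12-2\eta$ and $\theta=\frac12+2\eta$. In particular $T\geq1$. Integrating Lemma 3 with $d=\min\{N,2T\}$ gives

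$$\eta^2\,Td\,\min\{T,\ln(eN/d)\}\ge1/225 .$$

It follows that $T\gtrsim1/(N\eta^2)$ and $T\gtrsim\eta^{-2/3}$.

It remains to obtain the middle term of $\tau$. If $2T\ge N$, the first of these bounds gives $T\gtrsim1/\eta$, which suffices. Otherwise $d=2T$, and we apply (5) with $p=2$, $y=2T\eta$ and $z=N\eta$.

**Regret.** Take an algorithm with regret $R$, and set $R':=R+1$ and $\Delta:=4R'/T$. If $\Delta>1/4$, then $R'\gtrsim T\gtrsim\rho$, so assume $\Delta\le1/4$.

In $G_\theta$, no profile has mean above $r^*$, and each mismatch costs at least $1/2$. Hence $\mathbb E_\theta M\le2R$ for every $\theta$. Let $f$ be the fraction of steps at which $\bar a_1$ is played. The regret bound forces $\mathbb E_{1/2+\Delta}f\ge3/4$ and $\mathbb E_{1/2-\Delta}f\le1/4$. Integrating Lemma 3 with $d=\min\{N,2R'\}$ gives

$$R'^2\,d\ln(eN/d)\ge T/2304 .$$

Thus $R'\gtrsim\sqrt{T/N}$. If $2R'\ge N$, this also gives $R'\gtrsim T^{1/3}$, which suffices. Otherwise apply (5) with $p=3$, $y=2R'T^{-1/3}$ and $z=NT^{-1/3}$. ∎

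Without mismatches, a larger population makes learning slower.

**Proposition 1 (Cost of always matching).** Let $\eta\le1/8$. If an $\eta$-correct algorithm almost surely never mismatches, it takes $T\ge\ln N/(86\eta^2)$ steps.

*Proof.* Consider the two games $G_{1/2\pm2\eta}$ and fix the shared seed. All match bits equal $1$, so each output depends only on that agent's tape and private randomness. The outputs are therefore independent.

The two laws of a tape have KL divergence at most $86T\eta^2$. By the Bretagnolle–Huber inequality, each agent's error probabilities in the two games sum to at least $\frac12e^{-86T\eta^2}$. In one of the games, the agents' error probabilities therefore sum to at least $y:=\frac N4e^{-86T\eta^2}$, and all agents are correct with probability at most $e^{-y}$. Averaging over the two games and the seed gives $0.9\le(1+e^{-y})/2$. Hence $y<1/4$. ∎

**Proposition 2 (Many actions).** For $\eta\le1/8$,

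$$T^*(N,m,\eta)\gtrsim\frac m{N\eta^2}+\frac m{\eta\sqrt{\ln N}} .$$

Hence $T^*=\Theta(m\tau)$, with absolute constants, if $N\le1/\eta$ or $\eta^{-1.1}\le N\le\exp(\eta^{-2/3})$.

The proof is in Appendix A.3.

## 6 Discussion and Limitations

**Private and common noise.** The speedup comes from independent rewards. If all agents receive the same realised reward, they have nothing to pool and the single-agent bound $\Omega(\eta^{-2})$ applies. The same holds for estimating an unknown transition probability, since everyone sees the same next state. This is why Corollary 1 assumes deterministic transitions.

**What is not tight.** We do not determine the exact dependence of $T^*$ on $m$ outside the ranges of Proposition 2. We also do not optimise the dependence on $m$ in Theorem 2, or on $L$ and $\gamma$ in Corollary 1. Our constants are large and we report no experiments. The $\eta^{-2/3}$ regime requires an enormous population, so its main role is as a limit that no population can beat.

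**Strategic agents.** Like Kant-Q, Kant-Poll assumes that everyone follows it. A single agent that claims every slot forces the verdict "high". The best rates in the presence of such an agent remain open.

## Appendix A: Proofs

### A.1 Choice of parameters

*Proof of Lemma 2.* If $N\eta<4$, take $\ell=1$, $k=\lfloor N/2\rfloor$ and the least odd $h\ge1/(k\eta^2)$. This triple is admissible, and $h+k\le2+3/(N\eta^2)+2/\eta\lesssim\tau$.

If $N\eta\ge4$, take

$$\ell=\big\lfloor\min\{\log_2(N\eta/2),\ \eta^{-2/3}\}\big\rfloor\ge1,\qquad k=\big\lceil1/(\eta\sqrt\ell)\big\rceil,$$

and the least odd $h\ge1/(\eta\ell^{3/2})$. Then $k\le2/\eta$, so $k2^\ell\le N$. Also $kh\ell^2\eta^2\ge1$. Since $1/(\eta\ell^{3/2})\ge1$, we get $h\ell+k\le5/(\eta\sqrt\ell)\lesssim\tau$.

Inequality (1) holds term by term. For the middle term, use $\ln(2+z)\le\ln(2+yz)\le y\ln(2+z)$ with $z=N\eta/y$. ∎

### A.2 Markov games

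*Proof of Corollary 1.* Put $\zeta=(1-\gamma)\eta$ and $\delta'=\delta/(2|S|m)$. We first estimate one mean $r=r(s,\bar a)$ from stored rewards, starting with the interval $[0,1]$.

Given the interval $[u,u+3w]$, turn each unused reward $y$ into a bit with mean $(1+y-u-w)/2$. This is a coin of bias $r-u-w$. Run the test with accuracy $w$. Keep $[u+w,u+3w]$ on "high" and $[u,u+2w]$ on "low". The interval contains $r$ until a verdict is wrong.

Stop at the first stage $J$ after which the length is at most $\zeta$, and give stage $j$ the error probability $\delta'2^{j-J-1}$. The last accuracy is at least $\zeta/3$. By Lemmas 1 and 2, the numbers of rewards and of signalling steps are at most some $n$ with

$$n\lesssim\sum_{j\le J}(2/3)^{2(J-j)/3}\,\tau(N,\zeta)\big(J-j+\ln(2/\delta')\big)\lesssim\tau(N,\zeta)\ln(2/\delta').$$

Now run shared exploration for $O(n+\ln(2/\delta))$ windows of length $L$. With probability at least $1-\delta/2$, every pair is played at least $n$ times. All agents see whether this happened, and they output the zero table if it did not.

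Otherwise they know every diagonal transition. They estimate all the means in at most $|S|mn\le Ln$ signalling steps, which can be played in any state. They then solve the same estimated MDP. With overall probability at least $1-\delta$, its rewards are within $\zeta$ of the true ones, so its Q-function is within $\zeta/(1-\gamma)=\eta$ of $Q^*$. ∎

### A.3 Many actions

*Proof of Proposition 2.* Fix a $T$-step $\eta$-correct algorithm with randomness $\xi$.

**Step 1. Instances.** Off-diagonal rewards are $0$. Agent $i$ has one tape of bits for each action $a$, and reads its next entry whenever $\bar a$ is played. Under $P_0$, all bits are fair. Put $n=\lfloor10T/m\rfloor$. Under $P_a$, the first $n$ entries of every agent's $a$-tape have mean $\frac12+2\eta$, and all other bits are fair.

Let $B_a$ be the event that $\bar a$ is played at most $n$ times and agent 1 does not output $a$. This event does not depend on later entries of the $a$-tapes. Correctness in the game where the whole $a$-tapes are biased therefore gives $P_a(B_a)\le0.1$.

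Fewer than $m/10$ diagonal profiles are played more than $n$ times, so $\frac1m\sum_aP_0(B_a)\ge0.9-1/m\ge0.4$. In particular $n\ge1$, and so $m\le10T$.

Let $\Pi$ be any transcript that determines all the $B_a$. Write $\mathrm{KL}_a$ for the KL divergence of its law under $P_0$ from its law under $P_a$. Pinsker's and Jensen's inequalities give

$$\sum_a\mathrm{KL}_a\ge0.18\,m.\tag{6}$$

Data processing gives $\mathrm{KL}_a\le11Nn\eta^2$, and hence $T\gtrsim m/(N\eta^2)$.

**Step 2. A transcript of small entropy.** We build $\Pi$ step by step, starting from $\xi$. Each new value will impose only conditions on single agents' tapes, so the agents remain conditionally independent.

At step $t$, let $p_1,p_2$ be the laws under $P_0$ of the actions of agents 1 and 2, given the transcript so far. Put $w=(p_1+p_2)/2$. As in the code of Gilbert and Moore (1959), split $[0,1)$ into consecutive intervals of lengths $w(a)>0$, and represent each such action by its midpoint. A dyadic interval of length $2^{-j}$ containing at least two midpoints carries weight at most $2^{1-j}$, since the distance between its extreme midpoints is at least half that weight.

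Start from $[0,1)$. While the current interval contains both agents' points and at least two midpoints, halve it, record the half containing each agent's point, and move to agent 1's half. Since $p_1(I)p_2(I)\le w(I)^2$ for every interval $I$, more than $j$ halvings occur with probability at most $2^{1-j}$. The record is prefix-free and has expected length at most $8$ bits.

If the two points were separated, the step is a mismatch. Otherwise the common action of agents 1 and 2 is now known. In that case, record the first agent that does not play it, or that there is none.

After step $T$, append agent 1's output. The transcript determines every match bit, every matched action and every $B_a$. Its entropy under $P_0$ satisfies

$$H(\Pi\mid\xi)\le T(8\ln2+\ln N)+\ln m\lesssim T\ln N.\tag{7}$$

**Step 3. Divergence of one coordinate.** Let $v=n\eta^2$, and let $c_0$ be a small absolute constant. If $v\ln N>c_0$, then $10T/m\ge n\ge\sqrt n\gtrsim1/(\eta\sqrt{\ln N})$, as required. So assume $v\ln N\le c_0$. All expectations below are under $P_0$.

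Let $\Lambda_{i,a}$ be the likelihood ratio of agent $i$'s tapes under $P_a$ against $P_0$, and put $\lambda_{i,a}=\mathbb E[\Lambda_{i,a}\mid\Pi]$. By conditional independence, the likelihood ratio of $\Pi$ is $\prod_i\lambda_{i,a}$. Since $\mathbb E\lambda_{i,a}=1$,

$$\mathrm{KL}_a=\sum_i\mathbb E\,\varphi(\lambda_{i,a}),\qquad\varphi(y):=y-1-\ln y .$$

Fix $(i,a)$ and drop the indices. We have $\ln\Lambda=\operatorname{artanh}(4\eta)\,\Sigma+\frac n2\ln(1-16\eta^2)$, where $\Sigma$ is a sum of $n$ fair signs. Thus $|\ln\Lambda|\le5\eta|\Sigma|+11v$, and $\ln\Lambda$ has sub-Gaussian norm $O(\sqrt v)$.

Let $\mathcal E=\{|\ln\Lambda|\le1/2\}$ and $U=(\Lambda-1)\mathbf 1_{\mathcal E}$. As $|U|\le2|\ln\Lambda|$, the variable $U$ also has sub-Gaussian norm $O(\sqrt v)$. Moreover, $P_0(\mathcal E^c)\le2e^{-c_1/v}$ for an absolute $c_1>0$. Choosing $c_0\le c_1/4$ gives $P_0(\mathcal E^c)^{1/2}\lesssim v/N$. Both $\Lambda$ and $\varphi(\Lambda)$ have bounded second moments, and $\mathbb EU=-\mathbb E[(\Lambda-1)\mathbf 1_{\mathcal E^c}]$. By Cauchy–Schwarz,

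$$(\mathbb EU)^2+\mathbb E\big[(1+\varphi(\Lambda))\mathbf 1_{\mathcal E^c}\big]\lesssim v/N.\tag{8}$$

Put $q=P_0(\mathcal E^c\mid\Pi)$ and $b=\mathbb E[\Lambda-1\mid\Pi,\mathcal E]\in[-\frac12,1]$, with $b=0$ if $q=1$. The function $\varphi$ is convex and $\varphi(1+b)\le b^2$, so

$$\varphi(\lambda)\le(1-q)b^2+\mathbb E[\varphi(\Lambda)\mathbf 1_{\mathcal E^c}\mid\Pi].$$

Also $(1-q)b^2\le(1-q)^2b^2+q=\mathbb E[U\mid\Pi]^2+q$. With $\tilde U:=U-\mathbb EU$, (8) yields

$$\mathbb E\varphi(\lambda)\le\mathbb E\big[\mathbb E[\tilde U\mid\Pi]^2\big]+O(v/N).\tag{9}$$

**Step 4. Summing over coordinates.** The vector $\mathbf U=(\tilde U_{i,a})$ has independent centred sub-Gaussian coordinates. Hence $\mathbb Ee^{\langle y,\mathbf U\rangle}\le e^{Cv\|y\|^2}$ for all vectors $y$, with $C$ absolute.

Fix $\xi$ and a transcript value $\pi$ of conditional probability $p$. Jensen's inequality gives

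$$\langle y,\mathbb E[\mathbf U\mid\pi]\rangle\le Cv\|y\|^2+\ln(1/p).$$

Optimising over $y$ gives $\|\mathbb E[\mathbf U\mid\pi]\|^2\le4Cv\ln(1/p)$. Average this bound, and combine it with (6), (7) and (9):

$$m\lesssim v\big(H(\Pi\mid\xi)+m\big)\lesssim vT\ln N\le\frac{10\,T^2\eta^2\ln N}{m}.$$

Thus $T\gtrsim m/(\eta\sqrt{\ln N})$.

Finally, if $N\le1/\eta$, the first term of $\tau$ dominates. If $\eta^{-1.1}\le N\le\exp(\eta^{-2/3})$, then $\ln(2+N\eta)\ge\frac1{11}\ln N$ and $\eta^{-2/3}\le1/(\eta\sqrt{\ln N})$. In both ranges the lower bound is $\Omega(m\tau)$, which matches Theorem 1. ∎
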